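# Predictor-Based Output Feedback for Strict-Feedback Systems with Logarithmically Growing Slopes: A Sharp Delay Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend input-to-state stabilization by sampled output feedback, under known constant input and measurement delays, to strict-feedback systems that are not globally Lipschitz. The slope of the $i$-th nonlinearity in the $j$-th state may grow like $a_{ij}(\ln|x|)^{i-j+1}$. Let $D$ be the total delay, and let $\rho$ be the spectral radius of the matrix formed by the $a_{ij}$ and a superdiagonal of ones. If $\rho D<1$, an approximate-predictor feedback achieves global input-to-state stability with any prescribed decay rate and with a gain proportional to $s+s^p$, for any prescribed $p>1/(1-\rho D)$. The sampling and holding rates grow logarithmically with the signals, and can be constant for globally Lipschitz plants. Both bounds are sharp for every coefficient matrix with $\rho>0$: the corresponding class contains a plant for which no measurable causal controller achieves a gain exponent below $1/(1-\rho D)$ when $\rho D<1$, or input-to-state stability when $\rho D\ge1$.

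## 1. Introduction

<u>Summary of Results of the Paper.</u> Karafyllis and Krstic [1, Theorem 3.2], [2, Theorem 2.2] proved that globally Lipschitz strict-feedback systems can be made input-to-state stable (ISS) by sampled output feedback under arbitrarily long delays. We replace the global Lipschitz hypothesis by a logarithmic growth condition on the slopes. We then find the exact range of delays, and the infimal exponent of the ISS gain, that this condition can guarantee.

The reason for a threshold is the following. Along trajectories of size $R$, a disturbance of size $\nu$ can produce a prediction error of order $\nu R^{\rho D}$. The error is smaller than $R$ for large $R$ precisely when $\rho D<1$, and the two balance at $R=\nu^{1/(1-\rho D)}$.

<u>Problem Statement and Literature.</u> We study the system

$$\begin{aligned}\dot x_i(t)&=f_i(x_1(t),\dots,x_i(t))+x_{i+1}(t)+d_i(t),\quad i=1,\dots,n-1,\\ \dot x_n(t)&=f_n(x(t))+u(t-\tau)+d_n(t),\end{aligned}\tag{1.1}$$

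where the $f_i$ are locally Lipschitz and vanish at zero. The controller receives the values of

$$y(t)=x_1(t-r)+\xi(t)\tag{1.2}$$

at sampling times $0=\tau_0<\tau_1<\cdots$, with $\tau_i\to\infty$. The delays $r,\tau\ge0$ are known, and $D:=r+\tau>0$. The disturbance $d$ and the noise $\xi$ are measurable and locally bounded. The bounded factors $g_i(x,u)$ that multiply the disturbances in [1] can be absorbed into $d$.

The closest earlier results are those of [1,2]; see also the monograph [3]. The recent sequential-predictor output feedback of Yu and Lin [4] allows state delays, but it too assumes a global Lipschitz condition. That condition is avoided in [5] for plants with a compact absorbing set. It is also avoided in the disturbance-free results for forward complete plants in [6] and [1, Theorem 2.3]. In [7], robustness is passed from a delay-free loop to a predictor loop through bounds on the prediction error. To our knowledge, neither the extension nor the obstruction proved here has appeared before.

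<u>Two Results Provided in the Paper.</u>

*1st Result (Section 2):* We construct a controller for $\rho D<1$. It has the observer–predictor–feedback architecture of [1], and it uses the approximate prediction of [8], high-gain scaling [9], reconstruction from finitely many samples [10] and multirate inputs [11]. The new difficulty is that the correct scaling depends on the unknown size of the state. That size must be inferred from noisy samples which may be aliased.

*2nd Result (Section 3):* We prove matching lower bounds, which hold even if the whole delayed state is measured continuously and without noise. The argument is related to the entropy bounds of Nair and Evans [12], and it uses an inequality of Friedland and Karlin [13]. Limitations of sampled feedback for uncertain nonlinear plants were studied by Xue and Guo [14]. Here the plant is known exactly.

*Notation.*

* $|\cdot|$ is the maximum norm, $\mathbf 1=(1,\dots,1)'$ and $b=(0,\dots,0,1)'$.
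* $A$ has ones on the superdiagonal and zeros elsewhere. Inequalities between vectors or matrices are entrywise.
* $F(x)=Ax+f(x)$ and $F_R(x)=Ax+f(\mathrm{sat}_Rx)$, where $\mathrm{sat}_R$ clips each component to $[-R,R]$.
* $\|x_t\|=\sup_{[t-r,t]}|x|$ and $\|u_t\|=\sup_{[t-D,t)}|u|$. The initial history $x_0$ is continuous, and $u_0$ is measurable and bounded.

## 2. Systems with Logarithmically Growing Slopes

For $j\le i$, let $\ell_{ij}(R)$ be the least Lipschitz constant of $f_i$ with respect to $x_j$ on the cube $|x|\le R$.

**Hypothesis (H):** *For all $j\le i$,*

$$a_{ij}:=\limsup_{R\to\infty}\frac{\ell_{ij}(R)}{(\ln R)^{i-j+1}}<\infty.\tag{2.1}$$

Set $a_{ij}=0$ for $j>i$, and let $\rho$ be the spectral radius of $M:=A+(a_{ij})$. By (H), there are $\theta_0\ge1$ and $\kappa\ge0$ such that

$$\ell_{ij}(R)\le\theta(R)^{i-j+1},\qquad\theta(R):=\theta_0+\kappa\ln(1+R),\qquad R\ge0.\tag{2.2}$$

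We take $\kappa=0$ when $f$ is globally Lipschitz. For all $s,R\ge0$,

$$\theta(2R)\le2\theta(R),\qquad\theta(s(1+R)^2)\le3\theta(s)\theta(R).\tag{2.3}$$

We admit every sampling schedule that satisfies

$$(t-\tau_i)\,\theta(|y(t)|)\le T_1\quad\text{for all }t\in[\tau_i,\tau_{i+1})\text{ and all }i,\tag{2.4}$$

where $T_1>0$ is a design constant. The sensor can enforce (2.4) by sampling no later than

$$\inf\{t>\tau_i:\ (t-\tau_i)\theta(|y(t)|)>T_1\}.\tag{2.5}$$

If $y$ is locally bounded, the times generated by (2.5) do not accumulate. For $\kappa=0$, condition (2.4) is just an upper bound on the sampling gaps. Section 5 shows that a fixed sampling period does not suffice in general.

An *$h$-comb based at $t_*$* is a list of times

$$s_j\in[t_*+(2j-2)h,\ t_*+(2j-1)h],\qquad j=1,\dots,n.$$

The controller relies on the next proposition, which is proved in the Appendix.

**Proposition 2.1:** *There are $N\ge4n$ and $K\ge1$, depending only on $n$, such that the following holds for $R\ge0$ and $0<h\le1/(N\theta(R))$.*

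*(a) For every $h$-comb based at $t_*$, the map $\tilde z(t_*)\mapsto(\tilde z_1(s_1),\dots,\tilde z_1(s_n))$ defined by $\dot{\tilde z}=F_R(\tilde z)$ is a bijection of $\mathbb R^n$. If $\dot z=F_R(z)+w$ and $|w|\le\nu$ on $[t_*,s_n]$, then*

$$|z(t_*)-\tilde z(t_*)|\le Kh^{1-n}\Big(\max_j|z_1(s_j)-\tilde z_1(s_j)|+\nu\Big).\tag{2.6}$$

*(b) For every $P\in\mathbb R^n$ there is a unique $U\in\mathbb R^n$ such that the input values $U_1,\dots,U_n$, each held for time $h$, steer $\dot z=F_R(z)+bv$ from $P$ to zero. Both $U$ and the resulting trajectory are bounded by $Kh^{-n}|P|$.*

The controller has parameters $\alpha\in[0,1)$, $\delta>0$, $K_0\ge1$ and an integer $m\ge D$. Define

$$T=\frac Dm,\qquad t_k=kT,\qquad t_k'=t_k-\frac T2,\qquad J_k=[t_k',t_k],\qquad h(R)=\frac T{\lceil N\theta(R)\rceil}.$$

With $c_1:=T/(2N)$, we have

$$\frac{c_1}{\theta(R)}\le h(R)\le\frac1{N\theta(R)},\qquad 2nh(R)\le\frac T2.\tag{2.7}$$

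We require

$$K\,h(K_0(1+s)^2)^{-n}s\le K_0(1+s)^2\quad\text{for all }s\ge0.\tag{2.8}$$

By (2.3) and (2.7), the left side is at most a constant times $\theta(K_0)^n(1+s)^2$. Hence (2.8) holds for all large $K_0$.

The controller applies $u=0$ on $[0,T)$, and in its computations it treats $u$ as zero at negative times. At each $t_k$, $k\ge1$, it performs three operations.

**1st Component (Observer):** Let $Y_k$ be the largest of the values $|y(\tau_i)|$ with $\tau_i\in J_k$, or zero if there are none. Put $R_k=K_0(1+Y_k)^2$. If the sampling times contain an $h(R_k)$-comb based at $t_k'$, take the earliest one. Let $\zeta_k$ be the value at $t_k'$ of the solution of $\dot{\tilde z}=F_{R_k}(\tilde z)$ whose first component matches those $n$ samples. If there is no such comb, let $\zeta_k=0$.

**2nd Component (Predictor):** Let $P_k=\tilde z(t_k+D)$, where

$$\dot{\tilde z}(s)=F(\tilde z(s))+bu(s-D),\qquad\tilde z(t_k')=\zeta_k.$$

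This uses only inputs issued before $t_k$.

**3rd Component (Multirate Feedback):** Put $R_k'=K_0(1+|P_k|)^2$. Let $U^k$ be given by Proposition 2.1(b) with $P=P_k$, $R=R_k'$ and $h=h(R_k')$. Starting at $t_k$, apply these $n$ values, each for time $h(R_k')$, and then apply zero until $t_{k+1}$. By (2.8), the nominal steering trajectory stays in the cube where $F_{R_k'}=F$.

The operations need not be exact. Each of $\zeta_k$, $P_k$, $U^k$ may be computed, from the preceding computed quantity, with an error of at most

$$\varepsilon_k=\delta\,Q_k(1+Q_k)^{-\alpha},\qquad Q_k=\max\Big\{Y_k,\ \sup_{\max(0,t_k-D)\le s<t_k}|u(s)|\Big\}.\tag{2.9}$$

If $Q_k=0$, all three vectors vanish. Otherwise the tolerance is positive, so successive approximations can be stopped after finitely many steps.

**Theorem 2.2:** *Suppose that (H) holds and $\rho D<1$. Let $\sigma>0$ and $p>1/(1-\rho D)$; if $f$ is globally Lipschitz, $p=1$ is also allowed. Then there are controller parameters and constants $T_1,C>0$ with the following property. For all initial data, all $d,\xi$, all schedules satisfying (2.4) and all computation errors within (2.9), the closed-loop solution exists for all $t\ge0$ and satisfies*

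$$\|x_t\|+\|u_t\|\le C\big(W(t)+W(t)^p\big),\tag{2.10}$$

*where*

$$W(t)=e^{-\sigma t}(\|x_0\|+\|u_0\|)+\sup_{0\le s\le t}e^{-\sigma(t-s)}\big(|d(s)|+|\xi(s)|\big).$$

We first fix $\alpha$ and $m$. If $\kappa=0$, then $\rho=0$ and we take $\alpha=\beta=0$. Otherwise choose $\beta>0$ such that

$$\alpha:=\rho D+7\beta<1-1/p.$$

In both cases choose $m\ge D$ such that $(n+1)\kappa T\le\beta/2$. The remaining parameters are chosen in the order $K_0$, $T_1$, $\delta$. In this section and its proofs, $C$ denotes constants that are independent of $\delta$, $R$, $k$ and the signals. In particular, $\theta(R)^n\le C(1+R)^{\beta/2}$.

We use three lemmas, whose proofs are in the Appendix.

**Lemma 2.3 (Sensitivity of the Flow):** *Let $\dot z=F_R(z)+bv+w$ and $\dot{\tilde z}=F_R(\tilde z)+bv$, with $|w|\le\nu$, and put $e=z-\tilde z$. Then*

$$|e(t)|\le C(1+R)^\beta(|e(s)|+\nu)\quad\text{if }|t-s|\le T,\tag{2.11}$$

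$$|e(t)|\le C(1+R)^{\rho D+\beta}(|e(s)|+\nu)\quad\text{if }|t-s|\le D.\tag{2.12}$$

*For $t\ge s$, each estimate also holds with $F$ in place of $F_R$, provided that one of the two solutions is bounded by $R$ on $[s,t]$ and the right side is at most $R$. Moreover, (H) alone implies that (1.1) is forward complete.*

The other two lemmas concern *two-sided trajectories*. These are locally bounded signals on $\mathbb R$ that satisfy

$$\dot z=F(z)+bv+w,\qquad y=z_1+\bar\xi,\qquad v(t)=u(t-D),\tag{2.13}$$

where the sampling times partition $\mathbb R$ and obey (2.4), and the controller acts at every $t_k$, $k\in\mathbb Z$. We consider only those for which $y$ and $u$ vanish on $(-\infty,0]$. Note that $v=0$ almost everywhere on each $J_k$. Define

$$X_j=\sup_{t_j\le t<t_{j+1}}\max\{|z(t)|,|v(t)|\}.$$

**Lemma 2.4 (Observer Error at Unknown Amplitude):** *If $K_0$ is sufficiently large, and then $T_1$ is sufficiently small, the following holds. Suppose that $|z|\le R$ and $|w|,|\bar\xi|\le\nu\le R$ on $J_k$. Then the exactly computed $\zeta_k$ satisfies*

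$$|\zeta_k-z(t_k')|\le C(1+R)^{3\beta}\nu.$$

**Lemma 2.5 (Bound on the Next Cycle):** *There is $K_*\ge1$, independent of $\delta$, with the following property. Suppose that*

* *$X_{k-2},\dots,X_{k+m-1}\le R$;*
* *$|w|,|\bar\xi|\le\nu$ on $[t_{k-2},t_{k+m+1}]$, and $\varepsilon_{k-1},\varepsilon_k\le\nu$;*
* *$K_*(1+R)^\alpha\nu\le R$.*

*Then $X_{k+m}\le K_*(1+R)^\alpha\nu$.*

**Proof of Theorem 2.2:** The solution exists, cycle by cycle, by forward completeness. Fix $t\ge0$. The left side of (2.10) does not depend on later data. We may therefore set $d$ and $\xi$ to zero after $t$, and continue the schedule by (2.5).

*Step 1: the initial data as a disturbance.* Put $S=\|x_0\|+\|u_0\|$. Define

$$z(s)=x(s-r)\ \text{ for }s\ge r,\qquad z(s)=\max\{0,s-r+1\}\,x(0)\ \text{ for }s<r.$$

Set $v(s)=u(s-D)$ for $s\ge D$, and $v(s)=0$ for $s<D$. Set $y=0$ on $(-\infty,0]$, and add the sampling times $-iT_1/\theta_0$, $i\ge1$. The controller never uses the sample at time zero, and on these data it returns zero for all $k\le0$. We thus obtain a two-sided trajectory, with $w:=\dot z-F(z)-bv$ and $\bar\xi:=y-z_1$.

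Extend $d$ and $\xi$ by zero to negative times. Then $w-d(\cdot-r)$ and $\bar\xi-\xi$ vanish outside $[-1,D]$. By (2.2), they are bounded by $C\theta(S)^nS$ there, with the single exception of the point $0$, where $|\bar\xi(0)|\le S$.

*Step 2: a contraction.* Define

$$\mu=e^{-p\sigma(m+2)T},\qquad\delta=\frac\mu{2K_*},\qquad C_*=\delta^{-1/(1-\alpha)},\qquad\gamma_0(s)=s+s^{1/(1-\alpha)}.$$

Let $\nu_j$ be the supremum of $\max\{|w|,|\bar\xi|\}$ on $[t_{j-m-2},t_{j+1}]$. Take any

$$R>\max\{X_{j-m-2},\dots,X_{j-1},C_*\gamma_0(\nu_j)\},$$

and put $\nu=2\delta R(1+R)^{-\alpha}$ and $k=j-m$. Then

$$\nu\ge\delta\min\{R,R^{1-\alpha}\}\ge\nu_j.$$

Also $Q_{k-1},Q_k\le R+\nu_j\le2R$. Since $s(1+s)^{-\alpha}$ is increasing, $\varepsilon_{k-1},\varepsilon_k\le\nu$. Finally, $K_*(1+R)^\alpha\nu=\mu R\le R$. Lemma 2.5 gives $X_j\le\mu R$, and hence

$$X_j\le\mu\max\{X_{j-m-2},\dots,X_{j-1},C_*\gamma_0(\nu_j)\}.$$

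As $X_j=0$ for all sufficiently negative $j$, induction yields

$$X_j\le C_*\sup_{i\le j}e^{-p\sigma T(j-i)}\gamma_0(\nu_i)\le C\sup_{s\in\mathbb R}e^{-p\sigma(t_j-s)}\gamma_0\big(|w(s)|+|\bar\xi(s)|\big).\tag{2.14}$$

*Step 3: return to the original variables.* Let $\gamma(s)=s+s^p$. Either $1/(1-\alpha)<p$, or $\alpha=0$ and $\theta$ is constant. In both cases

$$\gamma_0(s)\le\gamma_0(\theta(s)^ns)\le C\gamma(s).$$

We also have $\gamma_0(s+s')\le C(\gamma_0(s)+\gamma_0(s'))$, and $e^{-p\sigma a}\gamma(s)\le\gamma(e^{-\sigma a}s)$ for $a\ge0$. Together with Step 1 and (2.14), these inequalities give

$$X_j\le C\gamma(W(t))\quad\text{whenever }t_j\ge t-T.$$

These $X_j$ bound the parts of $x_t$ and $u_t$ that lie at nonnegative times. Negative times occur in those histories only if $t\le D$, and then $S\le e^{\sigma D}W(t)$. This proves (2.10). ◁

## 3. Sharpness of the Threshold and of the Gain Exponent

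Fix any nonnegative lower triangular matrix $(a_{ij})$ with $\rho>0$. Let $\Lambda(s)=s+s^{3/4}$, and consider (1.1) with

$$f_i(x)=\sum_{j\le i}\Big(x_j+a_{ij}\int_0^{x_j}\Lambda(\ln(1+|s|))^{i-j+1}ds\Big).\tag{3.1}$$

This $f$ is $C^1$, does not depend on the delays, and satisfies (H) with exactly the given coefficients.

A *causal controller* is a Borel map $(t,x(\cdot))\mapsto u(t)$ on $[0,\infty)\times C([-r,\infty);\mathbb R^n)$ such that $u(t)$ depends only on the restriction of $x$ to $[-r,t-r]$, and $u$ is locally bounded for each $x$. It may be time-varying and have unlimited memory. Since $D>0$ and the plant is forward complete, the method of steps gives a unique global closed-loop solution.

**Theorem 3.1:** *Consider the plant (1.1), (3.1) under any causal controller.*

*(a) Let $\rho D<1$ and $0<p<1/(1-\rho D)$. There is $c>0$, independent of the controller, such that for zero initial data and all $\nu\ge1$,*

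$$\sup_{|d(\cdot)|\le\nu}\ \sup_{t\ge0}\,(1+|x(t)|)\ge c\,\nu^p.$$

*(b) Let $\rho D\ge1$. For every $\nu>0$ there are initial data and a disturbance with $|d(t)|\le\nu e^{-t}$ for which $x$ is unbounded.*

We find the disturbances by a random choice. Given a partition $0=s_0<s_1<\cdots$ of $[0,\infty)$ and amplitudes $\nu_k>0$, set

$$d(t)=\nu_k\omega_k\mathbf 1,\qquad t\in[s_k,s_{k+1}),\tag{3.2}$$

where the $\omega_k$ are independent and uniform on $[0,1]$. Define

$$\lambda(t)=\min_j\ln(1+|x_j(t)|).$$

The next lemma is proved in the Appendix.

**Lemma 3.2 (Spreading of an Unobserved Disturbance):** *Let $0<h\le1$ and $t-D\le s_k<s_{k+1}\le t-h$. For every causal controller and all initial data,*

$$\mathbb E\exp\Big(\rho\int_{s_{k+1}}^{t-h}\Lambda(\lambda(s))ds-\lambda(t)-2\ln(1+\lambda(t))\Big)\le\frac{2n\cdot n!}{\nu_k(s_{k+1}-s_k)h^n}.\tag{3.3}$$

**Proof of Theorem 3.1:** (a) Call the double supremum $\Xi$, and assume that it is finite. Fix $0<h\le\min\{1,D/3\}$, and take $s_k=kh$ and $\nu_k=\nu$. For $t\ge D$, apply (3.3) with the first $s_k\ge t-D$.

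We have $\Lambda(s)\ge s$ and $2\ln(1+s)\le hs+\text{const}$. Jensen's inequality therefore gives

$$(1+h)\,\mathbb E\lambda(t)\ge\ln\nu-C_h+\rho\int_{t-D+2h}^{t-h}\mathbb E\lambda(s)\,ds,$$

where $C_h$ depends only on $n$ and $h$. The number $\lambda_*=\liminf_{t\to\infty}\mathbb E\lambda(t)$ is at most $\ln\Xi$, and it satisfies

$$\big(1+h-\rho(D-3h)\big)\lambda_*\ge\ln\nu-C_h.$$

For small $h$, the factor on the left lies in $(0,1/p]$. This proves (a).

(b) Let $L\ge\max\{D,6\}$ be an integer, to be taken large. For $j\ge0$, put

$$N_j=L+j,\qquad h_j=D/N_j,\qquad I_j=[jD,(j+1)D).$$

In (3.2), divide $I_j$ into $N_j$ equal intervals, each with amplitude $\nu e^{-(j+1)D}$. Every realization then satisfies $|d(t)|\le\nu e^{-t}$. Define

$$\Omega_j=\{t\in I_j:\lambda(t)<N_j^2\}.$$

It suffices to find initial data and a realization such that $\operatorname{meas}\Omega_j\le h_j$ for all $j$.

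*Choice of the initial data.* Take $u_0=0$ and $x_0(s)=\Xi\max\{0,1+s/h_0\}\mathbf 1$, with $\Xi>0$. The input that reaches the plant during $[0,D-h_0]$ is then independent of $\Xi$ and of the $\omega_k$.

Let $\bar x$ be the solution on that interval with this input, zero initial state and $d=0$. The Jacobian of $F$ is nonnegative and $d\ge0$, so $x\ge\bar x+\Xi\mathbf 1$ there. Once $L$ is fixed, we can thus choose $\Xi$ such that $\operatorname{meas}\Omega_0\le h_0$ for every realization.

*Choice of the realization.* For $t\in I_j$, $j\ge1$, define

$$\Psi(t)=\rho\int_{t-D+2h_{j-1}}^{t-h_{j-1}}\Lambda(\lambda(s))ds-\lambda(t)-2\ln(1+\lambda(t)).$$

Apply (3.3) with $h=h_{j-1}$ and the first $s_k\ge t-D$. The interval $[s_k,s_{k+1})$ has length at least $h_j$ and amplitude at least $\nu e^{-(j+1)D}$, and $s_{k+1}\le t-D+2h_{j-1}$. Therefore

$$\mathbb E\int_{I_j}e^{\Psi(t)}dt\le C\nu^{-1}e^{jD}N_j^{n+1},$$

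where $C$ depends only on $n$ and $D$. For large $L$, regardless of $\Xi$,

$$\mathbb E\sum_{j\ge1}e^{-(D+1)N_j}\int_{I_j}e^{\Psi(t)}dt\le C\nu^{-1}\sum_{q>L}q^{n+1}e^{-q}<1.$$

Hence some realization satisfies

$$\int_{I_j}e^{\Psi(t)}dt\le e^{(D+1)N_j}\quad\text{for all }j\ge1.\tag{3.4}$$

*Induction along this realization.* Suppose that $\operatorname{meas}\Omega_{j-1}\le h_{j-1}$ but $\operatorname{meas}\Omega_j>h_j$. Choose $t^*$ such that $\Omega'=\Omega_j\cap[jD,t^*]$ has measure $h_j$, and write $q=N_{j-1}$.

Let $t\in\Omega'$. On $[t-D,t]$ we have $\lambda\ge q^2$ outside a set of measure at most $2h_{j-1}$. Since $\rho D\ge1$ and $\lambda(t)<(q+1)^2$,

$$\Psi(t)\ge\Big(1-\frac5q\Big)(q^2+q^{3/2})-(q+1)^2-2\ln\big(1+(q+1)^2\big)\ge\tfrac12q^{3/2},$$

where the last inequality holds for all $q\ge L$ if $L$ is large. Now (3.4) gives

$$\frac D{q+1}\,e^{q^{3/2}/2}\le e^{(D+1)(q+1)},$$

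which is false for all $q\ge L$ if $L$ is large. Thus $\operatorname{meas}\Omega_j\le h_j$ for all $j$, and $x$ is unbounded. ◁

**Remark 3.3:** For $n=1$ and $d=0$, the plant (3.1) with output $x$ satisfies hypotheses (H1)–(H3) of [1]. It is forward complete, and its state is measured. Its state after one period $T$ has derivative at least $T$ with respect to a constant input. Hence a unique constant input, continuous in $x$, steers it monotonically to zero in one period.

Theorem 2.3 of [1] therefore gives dead-beat stabilization of this plant for every delay. Theorem 3.1(b) shows that the hypotheses of that theorem cannot yield a global ISS conclusion, whatever causal controller is used.

## 4. Specialization to Arbitrarily Long Delays

An entry $a_{ij}$ closes a cycle of length $i-j+1$ with the superdiagonal of $M$. Hence $\rho\ge a_{ij}^{1/(i-j+1)}$, and $\rho=0$ exactly when all $a_{ij}$ vanish. Theorems 2.2 and 3.1 give the following.

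**Corollary 4.1:** *Suppose that*

$$\ell_{ij}(R)=o\big((\ln R)^{i-j+1}\big)\quad\text{as }R\to\infty,\qquad j\le i.\tag{4.1}$$

*Then, for every $D>0$, $\sigma>0$ and $p>1$, the controller of Section 2 can be tuned to achieve (2.10) under the sampling condition (2.4). If $o$ is replaced by $O$ for a single pair $(i,j)$, then for every $D>0$ the enlarged class contains a plant that no causal controller makes ISS.*

For globally Lipschitz $f$, Theorem 2.2 applies with $p=1$ and $\kappa=0$. Every schedule with gaps at most $T_1/\theta_0$ is then admissible, and the input is a zero-order hold with the fixed period $T/\lceil N\theta_0\rceil$. This recovers the exponential, linear-gain estimate of [1, Theorem 3.2] for the state and the input, with a different controller whose holding period divides $D$. In addition, the decay rate is arbitrary, and the constants need no lower bound on the early sampling gaps.

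## 5. Illustrative Example

Consider the hardening oscillator

$$\dot x_1(t)=x_2(t),\qquad\dot x_2(t)=-x_1(t)\ln(e+|x_1(t)|)+u(t-\tau).\tag{5.1}$$

It is not globally Lipschitz, and its unforced motion has periodic orbits of every amplitude. Since $\ell_{21}(R)=O(\ln R)$, condition (4.1) holds. The estimate (2.10) is therefore achievable for all delays.

No fixed sampling period can achieve this. The half-period of the orbit of amplitude $R$ is continuous in $R$. By conservation of energy, it is at most

$$2\int_0^1\frac{ds}{\sqrt{(1-s^2)\ln(e+Rs)}},$$

which tends to zero as $R\to\infty$. Any given sampling period is thus an integer multiple of the half-period of some orbit. Choose the phase of that orbit so that $x_1(-r)=0$. All samples then vanish. A controller that leaves the equilibrium at rest applies $u=0$, and the oscillation persists.

If the logarithm in (5.1) is replaced by $k^2\ln^2(e+|x_1|)$, with $k>0$, then $a_{21}=k^2$ and $\rho=k$. Theorem 2.2 applies when $k(r+\tau)<1$.

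## 6. Concluding Remarks

For strict-feedback plants with slope coefficients $(a_{ij})$, the whole class can be made ISS if and only if $\rho(r+\tau)<1$. The positive result uses noisy samples of one state, piecewise constant inputs and approximate computations, with rates that depend on the amplitude.

Sharpness concerns the class: a particular plant, such as one with dissipative nonlinearities, may tolerate longer delays. We have not determined when the endpoint exponent $p=1/(1-\rho D)$ is attainable, apart from the globally Lipschitz case.

## Appendix

**Proof of Proposition 2.1:** For a solution of $\dot z=F_R(z)+bv+w$, put $\chi_i(s)=h^{i-1}z_i(t_*+hs)$. Then

$$\frac{d\chi}{ds}=A\chi+g(\chi)+bV+\bar w,\qquad V=h^nv,\qquad|\bar w|\le|w|,\qquad g(0)=0.$$

The Lipschitz constant of $g_i$ with respect to $\chi_j$ is at most $(h\theta(R))^{i-j+1}\le1/N$. So $g$ has Lipschitz constant at most $n/N$.

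Consider two solutions on a subinterval of $[0,2n]$ starting at zero, and denote differences by $\Delta$. By Gronwall's inequality, $\Delta\chi$ differs from the solution of $de/ds=Ae+b\Delta V$, $e(0)=\Delta\chi(0)$, by at most

$$C_n\Big(\frac{|\Delta\chi(0)|+\sup|\Delta V|}N+\sup|\Delta\bar w|\Big),\tag{A.1}$$

where $C_n$ depends only on $n$.

For the unforced linear chain, the map from $\chi(0)$ to the $n$ samples evaluates a polynomial of degree less than $n$. The evaluation points lie in $[0,2n]$ and are at least one apart. The inverse of this map is therefore bounded uniformly over all combs.

For the linear chain starting at zero, the map $(V_1,\dots,V_n)\mapsto\chi(n)$ is also invertible. Indeed, $e^A-I$ is strictly upper triangular with unit superdiagonal, and the last entry of $\bar b=\int_0^1e^{As}b\,ds$ is one. Hence $(e^A,\bar b)$ is controllable.

By (A.1), for large $N$ the two nonlinear maps are Lipschitz perturbations of these linear maps, with relative Lipschitz constant at most $1/2$. The contraction principle shows that they are bijections, with inverses that are Lipschitz with constants depending only on $n$. Using (A.1) once more, and enlarging $C_n$, we obtain

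$$|\Delta\chi(0)|\le C_n\big(\max_j|z_1(s_j)-\tilde z_1(s_j)|+\nu\big)\quad\text{in (a)},$$

$$\sup|V|+\sup|\chi|\le C_n|\chi(0)|\quad\text{in (b)}.$$

The assertions follow from $|\chi|\le|z|\le h^{1-n}|\chi|$ and $v=h^{-n}V$. ◁

**Proof of Lemma 2.3:** In the norm $\max_i|e_i|/\theta(R)^{i-1}$, the field $F_R$ has Lipschitz constant at most $(n+1)\theta(R)$. Thus

$$|e(t)|\le\theta(R)^{n-1}\exp\big((n+1)\theta(R)|t-s|\big)\big(|e(s)|+|t-s|\nu\big).\tag{A.2}$$

This gives (2.11), because $(n+1)\kappa T\le\beta/2$. It also gives (2.12) when $\kappa=0$, and when $R$ lies in any fixed bounded range.

Now let $\kappa>0$. Put $\rho'=\rho+\beta/(2D)$ and $q=(\rho'I-M)^{-1}\mathbf 1$. The Neumann series shows that $q>0$, and $Mq<\rho'q$. By (2.1) and this strict inequality, for all large $R$ the field $F_R$ has Lipschitz constant at most $\rho'\ln R$ in the norm

$$\max_i\frac{|e_i|}{q_i(\ln R)^{i-1}}.$$

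Gronwall's inequality then gives the factor $C(\ln R)^{n-1}R^{\rho'D}\le CR^{\rho D+\beta}$. This proves (2.12).

For the assertion about $F$, apply the estimates to $F_{2R}$ and enlarge $C$. The solution that is bounded by $R$ solves the truncated equation. The truncated solution with the other initial value and forcing stays within $R$ of it. It is therefore bounded by $2R$, and it solves the original equation.

Finally, under (H) alone, choose $T\le1$ with $(n+1)\kappa T\le1/4$. Compare a solution of the truncated equation with the zero solution in (A.2), treating the input as a disturbance. If the initial value and the forcing are bounded by $a$, the solution is bounded by $C(1+R)^{1/2}a$ for time $T$. For large $R$ this is less than $R$, so the truncation is inactive. Iteration proves forward completeness. ◁

**Proof of Lemma 2.4:** Write $Z=\max_{J_k}|z|$ and $B=(1+R)^\beta$. Let $0<c\le c_1$ and $c/\theta(Z)\le h\le h(Z)$. Take any $h$-comb whose base satisfies $[t_*,t_*+2nh]\subset J_k$; its points need not be sampling times. Put $y_*=\max_j|y(s_j)|$.

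On $J_k$ we have $\dot z=F_Z(z)+w$. Comparing with the zero solution in (2.6) and then in (2.11), we get

$$Z\le H(c)(1+Z)^{2\beta}(y_*+\nu),$$

where $H(c)\ge1$ is nonincreasing in $c$ and independent of $K_0$ and $T_1$. Since $2\beta\le1/2$, it follows that

$$Z>2H(c)(1+Z)^{2\beta}\nu\quad\Longrightarrow\quad Z\le4H(c)^2(1+y_*)^2.\tag{A.3}$$

Choose $K_0\ge4H(c_1)^2$ satisfying (2.8). Then take

$$c_2=\frac{c_1}{6\theta(K_0)},\qquad c_3=\frac{c_2}{4n},\qquad 0<T_1<\frac{c_2}{6\theta(4H(c_3)^2)}.\tag{A.4}$$

Since $Y_k\le Z+\nu\le2R$, inequalities (2.3) and (2.7) give $h(R_k)^{1-n}\le CB$.

*1st Case:* $Z\le2H(c_3)(1+Z)^{2\beta}\nu$. Then $Z,Y_k\le CB^2\nu$. Either $\zeta_k=0$, or (2.6) applied to the interpolating solution and the zero solution gives $|\zeta_k|\le CBY_k$. Hence $|\zeta_k-z(t_k')|\le CB^3\nu$.

*2nd Case:* $Z>2H(c_3)(1+Z)^{2\beta}\nu$. Then $Y_k\le2Z$. We claim that every closed subinterval of $J_k$ of length $\eta=c_2/\theta(Z)$ contains a sampling time.

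Suppose that one does not. Its second half contains a comb with spacing $c_3/\theta(Z)$. By (A.3) and (2.3), some point $t$ of that comb satisfies

$$\theta(Z)\le3\theta(4H(c_3)^2)\,\theta(|y(t)|).$$

At least $\eta/2$ has elapsed at time $t$ since the last sample. Thus (2.4) gives

$$T_1\ge\frac\eta2\,\theta(|y(t)|)\ge\frac{c_2}{6\theta(4H(c_3)^2)},$$

contrary to (A.4). This proves the claim.

By (2.3), (2.7) and $Y_k\le2Z$, both $h(Z)$ and $h(R_k)$ are at least $\eta$. The sampling times therefore contain an $h(Z)$-comb and an $h(R_k)$-comb based at $t_k'$. Applying (A.3) with $c=c_1$ to the first comb gives $Z\le R_k$. So $\dot z=F_{R_k}(z)+w$ on $J_k$. Applying (2.6) to the comb used by the observer gives

$$|\zeta_k-z(t_k')|\le2Kh(R_k)^{1-n}\nu\le CB\nu.\qquad◁$$

**Proof of Lemma 2.5:** Write $B=(1+R)^\beta$ and $\Gamma=(1+R)^{\rho D}$, so that $\Gamma B^7=(1+R)^\alpha$. Each bound below is at most $C\Gamma B^7\nu$, with $C$ independent of $K_*$ and $\delta$. Take $K_*\ge1$ larger than these finitely many constants. Every such bound is then at most $R$, which justifies each use of Lemma 2.3 for the field $F$. Also $\nu\le R$.

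Let $l\in\{k-1,k\}$. We have $|z|\le R$ on $[t_l',t_{l+m}]$. By Lemma 2.4 and $\varepsilon_l\le\nu$, the computed $\zeta_l$ is within $CB^3\nu$ of $z(t_l')$. Apply (2.11) on $J_l$ and (2.12) on $[t_l,t_{l+m}]$, and add the computation error of the predictor. This gives

$$|P_l-z(t_{l+m})|\le C\Gamma B^5\nu.\tag{A.5}$$

On $[t_{l+m},t_{l+m+1}]$, let $\hat z^l$ be the undisturbed trajectory from $P_l$ under the exact steering input. By (2.8) it solves the equation with field $F$, and it ends at zero. The applied input differs from the exact one by at most $\nu$. We include this difference in the disturbance.

For $l=k-1$, the solution $z$ is bounded by $R$ on this interval. Hence (2.11) and (A.5) give $|z(t_{k+m})|\le C\Gamma B^6\nu$. By (A.5) with $l=k$,

$$|P_k|\le C\Gamma B^6\nu\le R.$$

It follows that $h(R_k')^{-n}\le CB$. By Proposition 2.1(b), the trajectory $\hat z^k$ and its input are bounded by $C\Gamma B^7\nu\le R$.

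Apply (2.11) once more, now with $\hat z^k$ as the solution that is bounded by $R$. We obtain $|z-\hat z^k|\le C\Gamma B^6\nu$ on $[t_{k+m},t_{k+m+1}]$. Therefore $X_{k+m}\le C\Gamma B^7\nu\le K_*(1+R)^\alpha\nu$. ◁

**Proof of Lemma 3.2:** We first recall the form of the Friedland–Karlin inequality that we need: there is a probability vector $\pi$ such that

$$\sum_i\pi_i\frac{(M\chi)_i}{\chi_i}\ge\rho\quad\text{for all }\chi>0.\tag{A.6}$$

To see this, take an irreducible principal block of $M$ with spectral radius $\rho$. Let $l,q$ be its positive left and right Perron vectors, with $l'q=1$. Put $\pi_i=l_iq_i$ on the block and $\pi_i=0$ elsewhere. The weights $\mu_{ij}=l_iM_{ij}q_j/\rho$ sum to one, and both of their marginals equal $\pi$. The left side of (A.6) is at least

$$\rho\sum_{i,j}\mu_{ij}\frac{\chi_j/q_j}{\chi_i/q_i},$$

with the sum taken over the block. The arithmetic–geometric mean inequality bounds this below by $\rho$.

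Now fix all random variables except $\omega_k$. Since $s_k\ge t-D$, the input that reaches the plant during $[0,t]$ does not depend on $\omega_k$. Hence $e=\partial x/\partial\omega_k$ vanishes at $s_k$, and it satisfies

$$\dot e=\mathcal Je+\nu_k\mathbf 1\ \text{ on }[s_k,s_{k+1}),\qquad\dot e=\mathcal Je\ \text{ on }[s_{k+1},t],$$

where $\mathcal J(s)$ is the Jacobian of $F$ at $x(s)$. Because $\mathcal J\ge0$, we have $e(s_{k+1})\ge\nu_k(s_{k+1}-s_k)\mathbf 1$, and $e$ stays positive afterwards.

Abbreviate $\Lambda=\Lambda(\lambda(s))$. If $\Lambda>0$, then $\mathcal J_{ij}\ge M_{ij}\Lambda^{i-j+1}$ for $j\le i+1$. Applying (A.6) to $\chi_i=e_i\Lambda^{-i}$ gives, on $[s_{k+1},t]$,

$$\frac d{ds}\sum_i\pi_i\ln e_i\ge\rho\Lambda.$$

This also holds if $\Lambda=0$, because $\mathcal J\ge0$. Consequently,

$$\max_ie_i(t-h)\ge\nu_k(s_{k+1}-s_k)\exp\Big(\rho\int_{s_{k+1}}^{t-h}\Lambda(\lambda(s))ds\Big).$$

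Let $\bar M_{ij}=1$ for $j\le i+1$, and $\bar M_{ij}=0$ otherwise. Then $\mathcal J\ge\bar M$, so $e(t)\ge\exp(h\bar M)e(t-h)$. Every entry of $\bar M^n$ is at least one. Thus

$$\min_ie_i(t)\ge G:=\frac{h^n}{n!}\,\nu_k(s_{k+1}-s_k)\exp\Big(\rho\int_{s_{k+1}}^{t-h}\Lambda(\lambda(s))ds\Big).$$

Finally, let $\varphi(s)=(1+|s|)^{-1}(1+\ln(1+|s|))^{-2}$, whose integral over $\mathbb R$ equals $2$. By the definition of $\lambda$,

$$\exp\big(-\lambda(t)-2\ln(1+\lambda(t))\big)\le\sum_j\varphi(x_j(t)).$$

Each map $\omega_k\mapsto x_j(t)$ is increasing. A change of variables therefore gives

$$\int_0^1G\exp\big(-\lambda(t)-2\ln(1+\lambda(t))\big)\,d\omega_k\le\sum_j\int_0^1\varphi(x_j(t))\frac{\partial x_j(t)}{\partial\omega_k}\,d\omega_k\le2n.$$

Taking the expectation over the other variables proves (3.3). ◁
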